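\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\Hh}{\mathcal{H}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Ee}{\mathcal{E}}
\newcommand{\Ll}{\mathcal{L}}
\newcommand{\Pp}{\mathcal{P}}
\newcommand{\Tt}{\mathcal{T}}
\newcommand{\Vv}{\mathcal{V}}
\newcommand{\tp}{\operatorname{top}}

\title{The BLASSO Can Miss the Optimal Rate for Positive Measures,\\ Whatever Its Regularization Parameter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much noise the BLASSO tolerates when it has to resolve $N\ge2$ positive spikes at mutual distances of order $t\to0$ on the torus. Denoyelle, Duval and Peyr\'e obtained the optimal order $t^{2N-1}$ for an isolated cluster, under a non-degeneracy hypothesis. We show that other positive spikes, far from the cluster, can destroy this rate. For the ideal low-pass filter with any large enough cutoff, we construct a well separated background for which the worst error of the BLASSO under noise of size $\varepsilon\le t^{2N}$ has order exactly $\varepsilon/t^{2N}$, even if an oracle chooses the regularization parameter. A least squares fit of the same data has error $O(\varepsilon/t^{2N-1})$. For a specially designed low-pass filter, one extra spike causes the same loss. The extra spikes are needed: an isolated cluster is resolved at the optimal rate, up to a small spurious mass away from it, for every smooth convolution filter whose Fourier coefficients up to order $N$ are nonzero.
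\end{abstract}

\section{Introduction}

\subsection{Super-Resolution of a Positive Cluster}

Point sources lying well within one Rayleigh length can be told apart only if the noise is smaller than some power of their distance. This article is about the power required by total variation regularization.

On $\TT=\RR/2\pi\ZZ$, consider the measure
\[
 m_t=\sum_{i=1}^N a_i\delta_{tz_i}+\sum_{j=1}^J b_j\delta_{x_j},\qquad a_i,b_j>0,\quad N\ge2,\quad J\ge 0.
\]
The $z_i\in\RR$ are distinct, so the first sum is a \emph{cluster} that collapses to $0$ as $t\to0^+$. The \emph{background} $S=\{x_1,\dots,x_J\}\subset\TT\setminus\{0\}$ does not move. One observes $\Phi m_t+w$, where $\Phi$ is a convolution operator and $w$ is noise.

\subsection{The BLASSO and Its Error}

For $\lambda>0$, the BLASSO \cite{dCG} is the convex program
\begin{equation}\tag{$\Pp_\lambda$}
 \min_m\ \tfrac12\|\Phi m-(\Phi m_t+w)\|^2+\lambda|m|(\TT)
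\end{equation}
over real Radon measures. We write $\Pp^+_\lambda$ for the same program restricted to $m\ge0$.

Its solutions need not have the right number of spikes. As in \cite{CFG,Mor}, we therefore measure the error after smoothing at the scale to be resolved:
\[
 \Ee_t(m)=\sup\Big\{\int g\,d(m-m_t)\ ;\ g\in C^2(\TT),\ \|g^{(\ell)}\|_\infty\le t^{-\ell}\text{ for }\ell=0,1,2\Big\}.
\]
If $m$ is obtained from $m_t$ by changing $(a,z)$ into a nearby $(a',z')$, then $\Ee_t(m)$ is comparable to $|(a',z')-(a,z)|_\infty$. Small spurious spikes cost little, and so does splitting a spike into pieces much closer than $t$. A lower bound on $\Ee_t$ thus says more than a wrong spike count.

\subsection{Previous Works}

\paragraph{The exponents $2N-1$ and $2N$.}
The minimax noise amplification for a cluster of $N$ spikes, accompanied by separated spikes, has order $t^{-(2N-1)}$. This was shown in \cite{BGY} for complex amplitudes and in \cite{LA} for positive ones. For an unregularized nonnegative fit, Morgenshtern and Cand\`es \cite{MC} proved the upper bound $t^{-2N}$ on a grid and pointed out the gap of one in the exponent. Their bound was extended to arbitrarily fine grids in \cite{Mor}.

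\paragraph{BLASSO for a cluster.}
The closest work is that of Denoyelle, Duval and Peyr\'e \cite{DDP}, which builds on the minimal norm certificates of \cite{DP} and shows that regularization can close this gap. For $S=\emptyset$, they consider $\eta_W=\Phi^*p_W$, where $p_W$ has least norm subject to $\eta_W(x)=1+O(x^{2N})$. They call it non-degenerate if $\eta_W^{(2N)}(0)\neq0$ and $|\eta_W|<1$ away from $0$. In that case, for small $t$, $\|w\|/\lambda$ and $\lambda/t^{2N-1}$, the BLASSO returns exactly $N$ spikes with error $O(\lambda/t^{2N-1})$. They also display filters that violate the hypothesis, and suggest an extension to several clusters with a modified $\eta_W$. Criteria for non-degeneracy are given in \cite{Duv}, and higher dimensions are studied in \cite{PP}. These works do not say whether the \emph{rate} survives when the hypothesis fails.

\paragraph{Negative results.}
Total variation methods have a resolution limit for signed or complex amplitudes, see \cite{FD,FC}. The measures considered here are positive, and are recovered exactly in the absence of noise. We know of no earlier lower bound for them that exceeds the minimax rate and holds for every $\lambda$.

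\subsection{Contributions}

\paragraph{Main results.}
Theorem~\ref{thm-main} gives two families of examples in which the exponent of the BLASSO is exactly $2N$. The first uses the ideal low-pass filter with a large cutoff $f_c$, and background spikes that are of the order of $\log f_c$ Rayleigh lengths apart. The second uses a designed filter and a single background spike. In both, one noise vector defeats all values of $\lambda$ at once. Theorem~\ref{thm-noise} shows that a loss persists in mean square under white noise, for $\lambda$ at least proportional to the noise level.

Theorems~\ref{thm-crit} and~\ref{thm-single} locate the obstruction. The optimal rate holds as soon as one derivative of a limit certificate is nonzero, and this is automatic when $S=\emptyset$. So, as far as the rate is concerned, the hypothesis of \cite{DDP} can be dropped for an isolated cluster and cannot be dropped once a second site is present.

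\paragraph{Scope.}
We treat convolutions on the torus, and let $t\to0$ with the filter and $S$ fixed. The backgrounds in our examples are specially chosen, while the amplitudes and the shape of the cluster are arbitrary. The lower bounds concern the solutions of the BLASSO, not estimators obtained by post-processing them.

\paragraph{Roadmap.}
Section~\ref{sec-results} states the results and Section~\ref{sec-prelim} collects tools. The main theorem is proved in Sections~\ref{sec-lower} and~\ref{sec-build}. The upper bounds and the criterion are proved in the appendix.

\subsection{Notations}

\paragraph{Filters.}
A filter is a real function $\tilde\varphi\in C^\infty(\TT)$. We set $\varphi(x)=\tilde\varphi(\cdot-x)$ and $\Phi m=\int\varphi\,dm$. \emph{We always assume that the Fourier coefficients of $\tilde\varphi$ of order $|k|\le N+J$ are nonzero.} The filter is \emph{low-pass} with cutoff $f_c$ if its nonzero coefficients are exactly those with $|k|\le f_c$, and \emph{ideal} if these all equal $1$.

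Let $\Hh$ be the closed span of the $\varphi(x)$ in $L^2(\TT,dx/2\pi)$. We take $w\in\Hh$, since an orthogonal component does not change the minimizers. The adjoint $(\Phi^*p)(x)=\langle\varphi(x),p\rangle$ is injective on $\Hh$, and $p[g]$ denotes the preimage of a function $g$ in its range. If $T$ is a linear combination of point evaluations of derivatives, $\Phi T\in\Hh$ is defined by $\langle\Phi T,p\rangle=T(\Phi^*p)$.

\paragraph{Polynomials.}
$\Tt_d$ is the space of real trigonometric polynomials of degree at most $d$. The range of $\Phi^*$ contains $\Tt_{N+J}$. For $t\ge0$ we put
\[
 s_\xi(x)=\sin^2\frac{x-\xi}{2},\qquad G_t=\prod_{i=1}^N s_{tz_i}\prod_{j=1}^J s_{x_j}\in\Tt_{N+J}.
\]

\paragraph{Constants.}
Outside Section~\ref{sec-build}, the positive constants $c,C$ and those in $O(\cdot)$ may depend on the filter, $S$, $a$, $b$ and $z$, but never on $t$, $\lambda$ or $w$. We write $m=m_+-m_-$ for the Jordan decomposition.

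\section{Asymptotic Analysis of Noise Amplification}\label{sec-results}

\subsection{Two Reference Bounds}

The following bounds are the counterparts, in our setting, of those of \cite{MC,Mor} and \cite{BGY,LA}. They are proved in Appendix~\ref{app-ref}.

\begin{prop}\label{prop-ref}
Let $t$ be small enough.
\begin{enumerate}
\item[(i)] If $\|w\|\le\lambda$, every solution $m$ of $\Pp_\lambda$ or $\Pp_\lambda^+$ satisfies $\Ee_t(m)\le C\lambda/t^{2N}$.
\item[(ii)] If $m$ is a sum of at most $N+J$ positive spikes, then $\Ee_t(m)\le C\|\Phi(m-m_t)\|/t^{2N-1}$.
\end{enumerate}
\end{prop}

By (ii), the least squares fit by $N+J$ positive spikes has error $O(\|w\|/t^{2N-1})$. If only a bound $\varepsilon\ge\|w\|$ is known, the sparsest positive measure that fits the data within $\varepsilon$ has error $O(\varepsilon/t^{2N-1})$.

\subsection{Limit Certificate and Flat Certificates}

Writing $\eta=\Phi^*p$, define
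\begin{align*}
 \Cc_t&=\{p\in\Hh\ ;\ \|\eta\|_\infty\le1,\ \eta=1\text{ on }\operatorname{supp}m_t\}\qquad(t>0),\\
 \Cc_0&=\{p\in\Hh\ ;\ \|\eta\|_\infty\le1,\ \eta=1\text{ on }S,\ \eta(x)=1+O(x^{2N})\text{ as }x\to0\}.
\end{align*}
These sets are closed and convex, and $p[1-G_t]\in\Cc_t$ for $t\geq 0$. Let $p_\star$ be the element of least norm in $\Cc_0$. We call $\eta_\star=\Phi^*p_\star$ the \emph{limit certificate}. Unlike $\eta_W$, it is constrained to be bounded by $1$, so $\eta_\star^{(2N)}(0)\le0$. The two coincide when $S=\emptyset$ and $\|\eta_W\|_\infty\le1$.

Let $\Vv$ be the space of functionals
\[
 T(g)=\sum_{k=0}^{2N}\tau_k\,g^{(k)}(0)+\sum_{j=1}^J\big(\alpha_jg(x_j)+\beta_jg'(x_j)\big).
\]
We write $\|T\|$ for the largest modulus of a coefficient, and $\tp(T)=\tau_{2N}$.

\begin{defn}
Let the filter be low-pass. A \emph{flat certificate} for $S$ is a function $\eta_F=\Phi^*\Phi T$, with $T\in\Vv$ and $\tp(T)<0$, such that $-1<\eta_F\le1$ and the only zeros of $1-\eta_F$ are $0$, with order exactly $2N+2$, and the points of $S$, with order exactly $2$.
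\end{defn}

For every $p\in\Cc_0$ one then has $\langle\Phi T,p-\Phi T\rangle=\tp(T)\,\eta^{(2N)}(0)\ge0$. A flat certificate is therefore the limit certificate, and its derivative of order $2N$ vanishes at $0$.

\subsection{Main Contribution}

\begin{thm}\label{thm-main}
Let $N\ge2$. The conclusion below holds in both of the following settings.
\begin{enumerate}
\item[(a)] The filter is ideal, with any cutoff $f_c\ge f_0(N)$, and $S$ is a suitable set such that the points of $S\cup\{0\}$ are at least $3\sqrt N\,(\log f_c)/f_c$ apart.
\item[(b)] $S=\{\pi\}$, and the filter is a suitable low-pass filter with cutoff $N+2$.
\end{enumerate}
For all $(a,b,z)$ there is $c>0$ such that, if $t\le c$, $0\le\varepsilon\le t^{2N}$ and $w=\varepsilon\varphi^{(2N)}(0)$, then for every $\lambda>0$ every solution $m$ of $\Pp_\lambda$ or $\Pp^+_\lambda$ satisfies
\begin{equation}\label{eq-main}
 \Ee_t(m)\ge c\,\min\Big(1,\frac{\lambda+\varepsilon}{t^{2N}}\Big).
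\end{equation}
\end{thm}

Together with Proposition~\ref{prop-ref}(i), this gives, for small $t$ and $0<\varepsilon\le t^{2N}$,
\[
 c\,\frac{\varepsilon}{t^{2N}}\ \le\ \sup_{\|w\|\le\varepsilon}\ \inf_{\lambda>0}\ \inf_{m\text{ solves }\Pp_\lambda}\Ee_t(m)\ \le\ C\,\frac{\varepsilon}{t^{2N}} .
\]
In particular, some noise of size $t^{2N}$ keeps the whole regularization path at distance of order $1$ from $m_t$, while least squares has error $O(t)$. The choice $\lambda\asymp t^{2N-1}$, which is admissible in \cite{DDP}, fails here even with $w=0$.

\begin{thm}\label{thm-noise}
In the settings of Theorem~\ref{thm-main}, fix $\tau>0$. Let $w/\sigma$ be a standard Gaussian vector of $\Hh$, with $0<\sigma\le t^{2N}$ and $t$ small. With probability at least $c_\tau t$, all solutions of $\Pp_\lambda$ and $\Pp^+_\lambda$, for all $\lambda\ge\tau\sigma$, satisfy $\Ee_t(m)\ge c\sigma/t^{2N}$.
\end{thm}

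Any rule that selects $\lambda\ge\tau\sigma$, possibly from the data, thus has mean squared error at least of order $\sigma^2/t^{4N-1}$. That of least squares is $O(\sigma^2/t^{4N-2})$. This bound comes from a rare event and says nothing about the typical error.

The argument has two steps.

\paragraph{Step 1 (Section~\ref{sec-lower}).}
Proposition~\ref{prop-lower} shows that a flat certificate forces \eqref{eq-main}. Informally, the BLASSO replaces $m_t$ by $m_t-\lambda T$. As $\tp(T)<0$, this increases the moment of order $2N$ of the cluster, and flatness makes the extra mass settle at distance $O(t)$ from the origin. That mass must then be of order $\lambda/t^{2N}$. The chosen noise pushes in the same direction.

\paragraph{Step 2 (Section~\ref{sec-build}).}
Propositions~\ref{prop-ideal} and~\ref{prop-one} construct flat certificates. For the ideal filter, we place the background so that the tails of its Dirichlet kernels add up near $0$ to a cosine of prescribed amplitude. The sign of $\tp(T)$ changes when this amplitude crosses $4^{-N}\binom{2N}{N}$.

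\paragraph{Combining the steps.}

\begin{proof}[Proof of Theorems~\ref{thm-main} and~\ref{thm-noise}]
Propositions~\ref{prop-ideal} and~\ref{prop-one} provide a flat certificate in settings (a) and (b). Theorem~\ref{thm-main} is then Proposition~\ref{prop-lower} with $T'(g)=\varepsilon g^{(2N)}(0)$, $\gamma=0$ and $u=0$.

Counting the zeros of $1-\eta_F$ gives $2N+2+2J\le2f_c$. By trigonometric Hermite interpolation, the map $(T',\gamma,u)\mapsto w$ of \eqref{eq-noise} is therefore a linear bijection from $\Vv\times\RR\times W^\perp$ onto $\Hh$. It does not depend on $t$, so $(T',\gamma,u)/\sigma$ has a fixed positive continuous density. Hence the event
\[
 \tp(T')\ge\sigma,\qquad\|T'\|\le2\sigma,\qquad|\gamma|\le t\sigma,\qquad\|u\|\le\kappa\tau\sigma
\]
has probability at least $c_\tau t$. On this event, Proposition~\ref{prop-lower} applies with $\varepsilon=\sigma$ to every $\lambda\ge\tau\sigma$.
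\end{proof}

\subsection{Condition for Recovery at the Optimal Rate}

We say that the cluster is \emph{optimally resolved} if there are $r,c,C>0$ with the following property. Whenever $t\le c$, $0<\lambda\le ct^{2N-1}$ and $\|w\|\le c\lambda$, every solution $m$ of $\Pp_\lambda$ coincides on $[-r,r]$ with a measure $\sum_{i=1}^Na'_i\delta_{tz'_i}$, and
\[
 |(a',z')-(a,z)|_\infty+\Ee_t(m)\le C\lambda/t^{2N-1}.
\]
This is a local form of the conclusion of \cite{DDP}. It allows spurious spikes away from the cluster.

\begin{thm}\label{thm-crit}
If $\eta_\star^{(2N)}(0)<0$, the cluster is optimally resolved. The converse holds when the filter is low-pass and $\eta_\star>-1$.
\end{thm}

\begin{thm}\label{thm-single}
Let $S=\emptyset$. For every filter whose Fourier coefficients of order $|k|\le N$ are nonzero, $\eta_\star^{(2N)}(0)<0$. Hence the cluster is optimally resolved, and in that regime the mass of $|m|$ outside $[-r,r]$ is $O(\lambda)$.
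\end{thm}

The proofs are in Appendices~\ref{app-crit} and~\ref{app-single}. The inequality $\eta_W^{(2N)}(0)<0$ was obtained for convolutions in \cite{DDP} by linear algebra. Theorem~\ref{thm-single} is its analogue for the constrained certificate, and it covers filters for which $\|\eta_W\|_\infty>1$.

\section{Preliminaries}\label{sec-prelim}

\paragraph{Duality.}
For a solution $m$ of $\Pp_\lambda$ or $\Pp^+_\lambda$, define $p$ and $\eta$ by
\begin{equation}\label{eq-p}
 \Phi(m-m_t)=w-\lambda p,\qquad\eta=\Phi^*p.
\end{equation}
The optimality conditions of $\Pp_\lambda$ are $\|\eta\|_\infty\le1$ and $\eta=\pm1$ on the support of $m_\pm$. Moreover $p$ is the projection of $(\Phi m_t+w)/\lambda$ onto $\{\|\Phi^*p\|_\infty\le1\}$, so it is the same for all solutions and is continuous in $(\lambda,w)$; see \cite{DP}. For $\Pp^+_\lambda$ the conditions are $\eta\le1$ and $\eta=1$ on the support of $m$; see \cite{Duv}.

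Let $\bar p\in\Cc_t$ and $\bar\eta=\Phi^*\bar p$. Pairing \eqref{eq-p} with $p-\bar p$ gives, for both programs, the usual Bregman distance identity \cite{BO}:
\begin{equation}\label{eq-breg}
 \langle w-\lambda p,\,p-\bar p\rangle=\int(1-\bar\eta)\,dm_++\int(1+\bar\eta)\,dm_-+\int(1-\eta)\,dm_t .
\end{equation}
The three integrals are nonnegative, so
\begin{equation}\label{eq-proj}
 \|p-w/\lambda\|\le\|\bar p-w/\lambda\|.
\end{equation}
For any measure $m$, set
\[
 \Delta(m)=\|\Phi(m-m_t)\|+\int G_t\,d|m|.
\]
Taking the product certificate $\bar\eta=1-G_t$, as in \cite{MC}, we get from \eqref{eq-p}--\eqref{eq-proj} that solutions satisfy
\begin{equation}\label{eq-delta}
 \Delta(m)+\int(1-\eta)\,dm_t\le C\lambda\qquad\text{if }\|w\|\le\lambda .
\end{equation}
Finally, test $m-m_t$ against nonnegative bumps of width comparable to $t$, with disjoint supports, centered at the $tz_i$. If $\Ee_t(m)$ is small, $m_+$ charges each support. So there is $e_0>0$ such that, for a solution $m$,
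\begin{equation}\label{eq-contact}
 \Ee_t(m)<e_0\ \Longrightarrow\ \eta=1\text{ at $N$ distinct points }\xi_1,\dots,\xi_N=O(t).
\end{equation}

\paragraph{Interpolation.}
Let $\Ll_tF\in\RR^{2N+2J}$ collect the values $F(x_j),F'(x_j)$ and the $2N$ successive divided differences of $F$ on the nodes $tz_1,tz_1,\dots,tz_N,tz_N$. As $t\to0$ these differences tend to $F^{(k)}(0)/k!$, $k<2N$, which defines $\Ll_0$. The map $\Ll_0$ is onto when restricted to $\Tt_{N+J}$. Hence, for small $t$, the restrictions of $\Ll_t$ have uniformly bounded right inverses.

Let $F$ be a fixed bounded Borel function that is smooth near $S\cup\{0\}$. We obtain $P_t\in\Tt_{N+J}$ with $\Ll_tP_t=\Ll_tF$ and $\|P_t\|\le C|\Ll_tF|$. Near $0$,
\begin{equation}\label{eq-herm}
 (F-P_t)(x)=(F-P_t)[tz_1,tz_1,\dots,tz_N,tz_N,x]\ \prod_i(x-tz_i)^2,
\end{equation}
where the bracket is a divided difference. A similar formula holds near each $x_j$, and $G_t$ is bounded below elsewhere. Thus $|F-P_t|\le C_FG_t$, and for every measure $m$,
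\begin{equation}\label{eq-test}
 \Big|\int F\,d(m-m_t)\Big|\le|\langle p[P_t],\Phi(m-m_t)\rangle|+C_F\int G_t\,d|m|\le C_F\,\Delta(m).
\end{equation}

The next lemma is a moment comparison of a standard kind, see for instance \cite{BGY,WY}. Fix $r>0$ so small that $I=[-r,r]$ and the $I_j=[x_j-r,x_j+r]$ are disjoint proper arcs.

\begin{lem}\label{lem-loc}
For small $t$ and every measure $m$, one has $\Ee_t(m)\le C\Delta(m)/t^{2N}$. If moreover $m|_I$ is a sum of at most $N$ spikes and $\Delta(m)\le ct^{2N-1}$, then $m|_I=\sum_{i=1}^Na_i'\delta_{tz_i'}$ with
\[
 |(a',z')-(a,z)|_\infty+\Ee_t(m)\le C\Delta(m)/t^{2N-1}.
\]
\end{lem}

\begin{proof}
Write $\Delta=\Delta(m)$ and let $g$ be admissible in the definition of $\Ee_t$. Outside $I$,
\[
 g(x)=\sum_j\big(g(x_j)+g'(x_j)(x-x_j)\big)\mathbf 1_{I_j}(x)+O(t^{-2}G_t(x)).
\]
By \eqref{eq-test}, this region contributes $O(\Delta/t^2)$ to $\int g\,d(m-m_t)$. Again by \eqref{eq-test},
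\begin{equation}\label{eq-mom}
 \Big|\int_I(x/t)^k\,d(m-m_t)\Big|\le C\Delta/t^{2N-1},\qquad0\le k<2N.
\end{equation}
Let $P$ be the polynomial of degree less than $2N$ that matches $u\mapsto g(tu)$ to first order at the $z_i$. Its coefficients are bounded, and $|g(tu)-P(u)|\le C\prod_i(u-z_i)^2$ on $\RR$. So $|g(x)-P(x/t)|\le Ct^{-2N}G_t(x)$ on $I$, and the first claim follows.

The map $(a,z)\mapsto(\sum_ia_iz_i^k)_{k<2N}$ has an invertible differential, a confluent Vandermonde matrix with rescaled columns. By \eqref{eq-mom} and the inverse function theorem, there is $(a',z')$ within $C\Delta/t^{2N-1}$ of $(a,z)$ such that $\sum a_i'\delta_{tz_i'}$ and $m|_I$ share their first $2N$ moments. Their difference has at most $2N$ atoms, so it vanishes. The contribution of $I$ to $\int g\,d(m-m_t)$ is then $O(|(a',z')-(a,z)|_\infty)$.
\end{proof}

\paragraph{Convergence of the dual solutions.}

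\begin{lem}\label{lem-conv}
Let $t_n,\lambda_n\to0$ and $w_n/\lambda_n\to v$ in $\Hh$, with $\|v\|<1$. Let $p_n,\eta_n$ be associated with the corresponding programs $\Pp_{\lambda_n}$. If $\eta_n=1$ at $N$ distinct points that tend to $0$, then $p_n$ converges in norm to the projection of $v$ onto $\Cc_0$.
\end{lem}

\begin{proof}
We first show that every $\bar p\in\Cc_0$ is a limit of elements of $\Cc_t$. Let $F=1-\Phi^*\bar p$. Since $\Ll_0F=0$, the interpolants $P_t$ tend to $0$. By \eqref{eq-herm}, $(F-P_t)/G_t\to F/G_0\ge0$ uniformly. For fixed $\theta\in(0,1)$ and small $t$, the function $(1-\theta)(F-P_t)+\theta G_t$ therefore takes its values in $[0,2]$. This means that
\[
 (1-\theta)(\bar p+p[P_t])+\theta\,p[1-G_t]\in\Cc_t ,
\]
and it suffices to let $\theta$ tend to $0$ slowly.

By \eqref{eq-proj}, it follows that $\limsup\|p_n-v\|\le\operatorname{dist}(v,\Cc_0)$. Along any subsequence with a weak limit $p$, the $\eta_n$ converge to $\eta=\Phi^*p$ uniformly with all their derivatives. We have $\eta=1$ on $S$ by \eqref{eq-delta}. Each $1-\eta_n$ has $N$ double zeros tending to $0$, so $\eta=1+O(x^{2N})$ by Rolle's theorem. Thus $p\in\Cc_0$, so $p$ is the projection of $v$ and $\|p_n-v\|\to\|p-v\|$. The convergence is therefore strong.
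\end{proof}

\section{A Lower Bound along the Regularization Path}\label{sec-lower}

\begin{prop}\label{prop-lower}
Suppose that the filter is low-pass and that $S$ has a flat certificate. Let $W=\Phi\Vv+\RR\,\varphi^{(2N+1)}(0)$. There are $\kappa,c>0$ such that the following holds for $t\le c$, $0\le\varepsilon\le t^{2N}$ and $\lambda>0$. If
\begin{equation}\label{eq-noise}
 w=\Phi T'+\gamma\,\varphi^{(2N+1)}(0)+u,\qquad T'\in\Vv,\quad u\in W^\perp,
\end{equation}
with $\tp(T')\ge\varepsilon$, $\|T'\|\le2\varepsilon$, $|\gamma|\le t\varepsilon$ and $\|u\|\le\kappa\lambda$, then every solution of $\Pp_\lambda$ or $\Pp_\lambda^+$ satisfies \eqref{eq-main}.
\end{prop}

\begin{proof}
Let $\eta_F=\Phi^*\Phi T$ be the flat certificate and put $\mu=\lambda+\varepsilon$. We may assume that $\Ee_t(m)<e_1$, for a constant $e_1\le e_0$ as small as we like. None of the constants $c,C$ below depends on $e_1$.

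\medskip\noindent\emph{1. The quantity $\mu$ is small.}
By \eqref{eq-contact}, $\eta=1$ at $N$ distinct points $\xi_i=O(t)$. In particular $\|p\|\ge1/\|\varphi(0)\|$. The functions $\Phi^*q$ with $\|q\|=1$ are bounded in $C^2$, so $\|\Phi(m-m_t)\|\le C\Ee_t(m)$. Then \eqref{eq-p} gives $\lambda/\|\varphi(0)\|\le C\varepsilon+\kappa\lambda+Ce_1$. For $\kappa\le1/(2\|\varphi(0)\|)$ we get $\mu\le C(e_1+t)$. Hence
\[
 \omega:=t^2+\mu
\]
can be made as small as needed.

\medskip\noindent\emph{2. Three test polynomials.}
Let $\bar p=\Phi T+u/\lambda$. Since $u\perp W$, the polynomial $\Phi^*u$ vanishes to order $2N+2$ at $0$ and to order $2$ on $S$, so it is divisible by $s_0G_0$. Also, $1-\eta_F$ is $s_0G_0$ times a positive trigonometric polynomial. So, for small $\kappa$,
\[
 1-\Phi^*\bar p=s_0^{N+1}R\le2-c,
\]
where $R\ge0$ is a bounded trigonometric polynomial that vanishes on $S$, with $R(0)\ge c$. Define
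\[
 g_k=s_{tz_1}^{\,k}\,R\prod_{i=2}^Ns_{tz_i}\in\Tt_{f_c}\qquad(k=0,1,2).
\]
These are nonnegative and $g_1^2=g_0g_2$. For small $t$ we have $g_2\le2-c$. Hence $\bar p_t=p[1-g_2]$ belongs to $\Cc_t$, and $\|\bar p_t-\bar p\|\le Ct$.

Let $U(g)=T'(g)-\lambda T(g)+\gamma g^{(2N+1)}(0)$, so that $w-\lambda\bar p=\Phi U$. By \eqref{eq-p},
\begin{equation}\label{eq-U}
 \int g\,d(m-m_t)=U(g)-\lambda\langle p-\bar p,\,p[g]\rangle\qquad(g\in\Tt_{f_c}).
\end{equation}
All coefficients of $U$ are $O(\mu)$. The coefficient $\tp(U)$ of $g^{(2N)}(0)$ is at least $c\mu$, because $\tp(T)<0$. That of $g^{(2N+1)}(0)$ is at most $t\mu$ in modulus.

\medskip\noindent\emph{3. Estimates for $U$.}
Let $U_0$ be the part of $U$ located at the origin. Suppose that $F(x)=h(x)\prod_{i=1}^N(x-\zeta_i)^2$ near $0$, with $\zeta_i=O(t)$, and that the derivatives of $h$ at $0$ up to order $2N+1$ are $O(B)$. The coefficient of $x^k$ in the product is $O(t^{2N-k})$. So the Taylor coefficients of $F$ at $0$ satisfy $F_k=O(Bt^2)$ for $k\le2N-2$, and
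\begin{gather*}
 F_{2N-1}=O(t|h(0)|+Bt^2),\qquad F_{2N}=h(0)+O(t|h'(0)|+Bt^2),\\
 F_{2N+1}=h'(0)+O(Bt).
\end{gather*}
Consequently
\begin{equation}\label{eq-key}
 U_0(F)=(2N)!\,\tp(U)\,h(0)+\mu\,O\big(t|h(0)|+t|h'(0)|+Bt^2\big).
\end{equation}

Take first $\zeta_i=tz_i$ and $B=1$. For $F=g_1$ we have $h(0)\ge c$. For $F=g_2$ we have $h(0)=O(t^2)$ and $h'(0)=O(t)$. Both functions have double zeros on $S$, so
\begin{equation}\label{eq-Ug}
 U(g_1)\ge c\mu,\qquad|U(g_2)|\le C\mu t^2 .
\end{equation}

Take next $F=1-\eta$, $\zeta_i=\xi_i$ and $B=1+\|p-\bar p\|$. Then $h$ is a divided difference of $1-\eta$. It is nonnegative on $\RR$, and each of its derivatives is uniformly $O(B)$. A nonnegative function on $\RR$ obeys $h'^2\le2\|h''\|_\infty h$, so \eqref{eq-key} gives, for small $t$,
\[
 U_0(1-\eta)\ge\mu\big(c\,h(0)-Ct\sqrt{Bh(0)}-CBt^2\big)\ge-C\mu Bt^2.
\]
Let $D=\int(1-\eta)\,dm_t$. Then $0\le1-\eta(x_j)\le C\min(B,D)$, and the same inequality for nonnegative functions gives $|\eta'(x_j)|\le C\sqrt{BD}$. Therefore
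\begin{equation}\label{eq-Ueta}
 U(1-\eta)\ge-C\mu\big(Bt^2+\sqrt{BD}\big)\ge-D-CB\mu\omega .
\end{equation}

\medskip\noindent\emph{4. An energy estimate.}
Apply \eqref{eq-breg} to $\bar p_t$. The right-hand side is at least $\int g_2\,dm_++c\,m_-(\TT)+D$. The left-hand side equals
\[
 U(g_2)-U(1-\eta)-\lambda\langle p-\bar p,\,p-\bar p_t\rangle ,
\]
and the last inner product is at least $\frac12\|p-\bar p\|^2-Ct^2$. With \eqref{eq-Ug} and \eqref{eq-Ueta}, we obtain
\begin{equation}\label{eq-en0}
 \int g_2\,dm_++m_-(\TT)+\lambda\|p-\bar p\|^2\le CB\mu\omega .
\end{equation}
We claim that
\begin{equation}\label{eq-en}
 \int g_2\,dm_++m_-(\TT)\le C\mu\omega,\qquad\lambda\|p-\bar p\|\le C\mu\sqrt\omega .
\end{equation}
For $\Pp_\lambda$, we have $\|\eta\|_\infty\le1$ and $\Hh$ is finite dimensional, so $B\le C$ and \eqref{eq-en} follows from \eqref{eq-en0}. The same applies to $\Pp_\lambda^+$ when $B\le2$. For $\Pp^+_\lambda$ with $B>2$, \eqref{eq-en0} gives $\lambda\|p-\bar p\|\le C\mu\omega$. Then \eqref{eq-en} follows from \eqref{eq-U} with $g=g_2$, since $m_-=0$.

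\medskip\noindent\emph{5. The quantity $\mu$ is $O(t^{2N})$.}
The polynomial $g_1$ vanishes on the support of $m_t$, and $\int g_0\,dm_t=O(t^{2N-2})$. For small $\omega$, \eqref{eq-U}, \eqref{eq-Ug} and \eqref{eq-en} yield
\[
 \int g_1\,dm_+\ge\int g_1\,dm\ge c\mu,\qquad\int g_0\,dm_+\le C(t^{2N-2}+\mu).
\]
Since $g_1^2=g_0g_2$, the Cauchy--Schwarz inequality gives $\mu^2\le C(t^{2N-2}+\mu)\mu\omega$. As $N\ge2$, this implies $\mu\le Ct^{2N}+C\mu\omega$. For small $\omega$ we conclude that $\mu\le Ct^{2N}$. In particular, \eqref{eq-en} becomes $\int g_2\,dm_+\le C\mu t^2$.

\medskip\noindent\emph{6. Localization.}
Let $\chi$ be smooth with $\mathbf 1_{[-1,1]}\le\chi\le\mathbf 1_{[-2,2]}$. For a constant $L\ge2|z_1|+1$ and small $t$, define $F(x)=\chi(x/(Lt))\,g_1(x)$ on $[-\pi,\pi]$. For $Lt\le|x|\le\pi$ we have $g_1\le Cg_2/(Lt)^2$, with $C$ independent of $L$. Hence
\[
 \int F\,d(m-m_t)\ge\int g_1\,dm-\frac{C}{(Lt)^2}\int g_2\,dm_+\ge c\mu-\frac{C\mu}{L^2}.
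\]
Fix $L$ so that this is at least $c\mu/2$. Since $\|F^{(\ell)}\|_\infty\le Ct^{2N-\ell}$ for $\ell\le2$, we get $\Ee_t(m)\ge c\mu/t^{2N}$.
\end{proof}

\section{Building a Flat Certificate}\label{sec-build}

\subsection{Local Profiles}

We use the spherical Bessel functions $j_\ell$, for which we refer to \cite[Chapter~10]{NIST}. If $P_\ell$ is the Legendre polynomial, then $\frac12\int_{-1}^1P_\ell(\omega)e^{i\omega u}\,d\omega=i^\ell j_\ell(u)$. In particular $j_0(u)=\sin(u)/u$. Put
\[
 \varsigma=(-1)^N,\qquad c_N=4^{-N}\binom{2N}{N},\qquad P=P_{2N}.
\]
Then $P(0)=\varsigma c_N$, $P(\pm1)=1$, and $c_N\le\min(3/8,1/\sqrt{\pi N})$ for $N\ge2$.

Up to the signs of its rows and columns, $(j_0^{(2\ell+2\ell')}(0))_{0\le\ell,\ell'\le N}$ is a Gram matrix of monomials, so it is invertible. For each $A\in\RR$ there are thus unique coefficients $\gamma_\ell(A)$, affine in $A$, such that
\[
 \psi_A(u):=\varsigma A\cos u+\sum_{\ell=0}^N\gamma_\ell(A)\,j_0^{(2\ell)}(u)=1+O(u^{2N+2})\qquad(u\to0).
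\]
This will be the profile of the certificate near the cluster.

\begin{lem}\label{lem-psi}
If $A>c_N$ is close enough to $c_N$, then $\gamma_N(A)<0$, $\psi_A^{(2N+2)}(0)<0$, and $\sup_{|u|\ge r}|\psi_A(u)|<1$ for every $r>0$.
\end{lem}

\begin{proof}
Apply $P(-i\,d/du)$ to $\psi_A$ at $u=0$. By orthogonality,
\[
 P(0)=\varsigma A+\varsigma\,\gamma_N(A)\cdot\tfrac12\int_{-1}^1\omega^{2N}P(\omega)\,d\omega .
\]
The integral is positive, so $\gamma_N(A)<0$ exactly when $A>c_N$. The difference $\psi_A-\psi_{c_N}$ is $A-c_N$ times a fixed bounded smooth function that is $O(u^{2N+2})$ at $0$. It thus suffices to prove the other two claims for $\psi=\psi_{c_N}$.

\medskip\noindent\emph{A formula for $\psi$.}
We claim that
\begin{equation}\label{eq-psi}
 \psi(u)=P(0)\Big(\cos u-\frac12\int_{-1}^1\frac{P'(\omega)}{\omega}\cos(\omega u)\,d\omega\Big).
\end{equation}
The right-hand side has the required form, because $P'/\omega$ is an even polynomial of degree $2N-2$. Orthogonality and an integration by parts give
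\[
 -P(0)\int_{-1}^1\frac{P'}{\omega}\,d\omega=\int_{-1}^1P'\,\frac{P-P(0)}{\omega}\,d\omega=2(1-P(0)),
\]
so its value at $0$ is $1$. Another integration by parts shows that its derivative is $-c_Ny$, where $y(u)=uj_{2N}(u)$. As $u\to0$, $y(u)$ is equivalent to a positive multiple of $u^{2N+1}$. This proves \eqref{eq-psi} and $\psi^{(2N+2)}(0)<0$.

By \eqref{eq-psi}, both $\psi$ and $-\psi''$ equal $P(0)\cos u+o(1)$ at infinity. Since $c_N<1$, it remains to show that $|\psi(u)|<1$ for $u>0$.

\medskip\noindent\emph{The bound $\psi<1$.}
We compare the arches of $y$ by the classical method of Sturm, Sonin and Makai \cite{Mak}. We have $y''+Qy=0$, where $Q(u)=1-\nu/u^2$ is increasing and $\nu=2N(2N+1)$. The function $y$ is positive and increasing on $(0,\sqrt\nu\,]$, and then oscillates. Its zeros $\zeta_k$ and critical points $\theta_k$ interlace: $0=\zeta_0<\theta_1<\zeta_1<\theta_2<\cdots$, with $\theta_1>\sqrt\nu$. Let $Y_k=|y(\theta_k)|$, and let $l_k$ and $r_k$ be the integrals of $|y|$ over $[\zeta_{k-1},\theta_k]$ and $[\theta_k,\zeta_k]$.

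On either interval, use $h=|y|$ as the variable. Then $y'^2=2\int_{|y|}^{Y_k}Q\,h\,dh$, and the area is $\int_0^{Y_k}h\,dh/|y'|$. Bounding $Q$ by its values at the endpoints, we find
\[
 Q(\zeta_k)Y_{k+1}^2<y'(\zeta_k)^2<Q(\zeta_k)Y_k^2,
\]
so that $Y_{k+1}<Y_k$, and
\[
 l_k>\frac{Y_k}{\sqrt{Q(\theta_k)}}>r_k>\frac{Y_k}{\sqrt{Q(\zeta_k)}}>\frac{Y_{k+1}}{\sqrt{Q(\zeta_k)}}>l_{k+1}.
\]
The arches of $y$ thus have alternating signs and decreasing areas. Since $\psi=1-c_N\int_0^uy$, we get $\psi(\zeta_1)\le\psi(u)<1$ for $u>0$.

\medskip\noindent\emph{The bound $\psi>-1$.}
The function $\psi+\psi''/Q$ equals $\psi(\theta_1)$ at $\theta_1$, tends to $0$ at infinity, and has derivative $-c_Ny'\,(1/Q)'$. Integrating by parts,
\[
 \psi(\theta_1)=c_N\int_{\theta_1}^\infty y'\,(1/Q)'\,du=c_N\int_{\theta_1}^\infty(Y_1-y)\,(1/Q)''\,du\ge0,
\]
because $1/Q=1+\nu/(u^2-\nu)$ is convex for $u>\sqrt\nu$. This says that $c_Nl_1\le1$. Hence $\psi(\zeta_1)=1-c_N(l_1+r_1)>1-2c_Nl_1\ge-1$.
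\end{proof}

Near a background spike, the profile will be
\[
 \chi_B(v)=j_0(v)+B\big(3j_0'(v)+\sin v\big)=j_0(v)-B\,vj_2(v).
\]

\begin{lem}\label{lem-chi}
One has $\chi_B''(0)=-1/3$, and $\sup\{|\chi_B(v)|\,;\,|B|\le2/5,\ |v|\ge r\}<1$ for every $r>0$.
\end{lem}

\begin{proof}
We have $|j_2(v)|\le v^2/15$, which gives the first claim. For $|v|\le5/2$,
\[
 0<j_0(v)\le1-\frac{v^2}{6}+\frac{v^4}{120}\le1-\frac{v^2}{9},\qquad|Bvj_2(v)|\le\frac{v^2}{15}.
\]
For $|v|\ge5/2$, the identity $vj_2(v)=(3/v^2-1)\sin v-(3/v)\cos v$ gives $|vj_2(v)|^2\le1+3/v^2+9/v^4<16/9$. There $|\chi_B(v)|\le\frac25+\frac25\cdot\frac43<1$.
\end{proof}

\subsection{The Ideal Low-Pass Filter}

\begin{prop}\label{prop-ideal}
Let $N\ge2$. For the ideal filter with any large enough cutoff $f_c$, some set $S$ has a flat certificate and is such that the points of $S\cup\{0\}$ are at least $3\sqrt N(\log f_c)/f_c$ apart.
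\end{prop}

\begin{proof}
Fix $A$ as in Lemma~\ref{lem-psi}, with $A<\min(2/5,\,2/(3\sqrt N))$. In this proof, constants depend only on $N$ and $A$, and limits are taken as $n=2f_c+1\to\infty$. We use the variable $u=nx/2$, of period $\pi n$. The normalized Dirichlet kernel is
\[
 K(u)=k(u)\sin u,\qquad k(u)=\frac1{n\sin(u/n)} .
\]
Let $\tilde k(u)=\frac1n\cot(u/n)$ and $d(u)=\operatorname{dist}(u,\pi n\ZZ)$. The derivatives of order $\ell$ of $k$ and $\tilde k$ are $O(d(u)^{-\ell-1})$. Hence
\begin{equation}\label{eq-tail}
 K^{(\ell)}(u)=k(u)\sin^{(\ell)}(u)+O(d(u)^{-2})\qquad\text{when }d(u)\ge1 .
\end{equation}
Also, $K-j_0$ and each of its derivatives tend to $0$ uniformly on $|u|\le\pi n/2$.

\medskip\noindent\emph{1. The background.}
Choose odd integers $M\sim A\pi n/(2\log n)$ and set $L=\pi n/M$. Then $L\to\infty$ and $2(\log M)/L\to A$. The set $\{\sin u=\varsigma\}$ is a progression of step $2\pi$, invariant under $u\mapsto\pi n-u$. So we can choose $u_1,\dots,u_{M-1}$ with
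\[
 \sin u_j=\varsigma,\qquad|u_j-jL|\le\pi,\qquad u_{M-j}=\pi n-u_j .
\]
Put $u_0=0$ and $S=\{2u_j/n\,;\,1\le j<M\}$. The gaps of $S\cup\{0\}$ are uniformly equivalent to $2(\log f_c)/(Af_c)$, which gives the stated separation. Uniformly in $0\le i<M$,
\begin{equation}\label{eq-leb}
 \sum_{0\le j<M,\ j\ne i}|k(u_i-u_j)|=\sum_{l=1}^{M-1}k(lL)+O(L^{-2})=\frac{2\log M+O(1)}{L}\to A .
\end{equation}

For large $n$ we have $2N+2M\le n$. Let $\eta\in\Tt_{f_c}$ have least norm subject to the independent conditions
\[
 \eta(u)=1+O(u^{2N+2})\text{ at }0,\qquad\eta(u_j)=1,\quad\eta'(u_j)=0\quad(1\le j<M).
\]
It is a combination of the kernels representing these conditions, and it is even by uniqueness. Therefore
\begin{equation}\label{eq-eta}
 \eta(u)=\sum_{\ell=0}^N\gamma_\ell K^{(2\ell)}(u)+\sum_{j=1}^{M-1}\big(\alpha_jK(u-u_j)+\beta_jK'(u-u_j)\big),
\end{equation}
with $\beta_{M-j}=-\beta_j$. In other words $\eta=\Phi^*\Phi T$ with $T\in\Vv$, and $\tp(T)$ has the sign of $\gamma_N$.

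\medskip\noindent\emph{2. The interaction matrix.}
For $1\le i,j<M$, let $H_{ij}=k(u_i-u_j)$ if $i\ne j$, and $H_{ii}=0$. We use the sup norm on vectors and the associated operator norm. By \eqref{eq-leb}, $\|H\|\le A+o(1)$. This is not small, but we claim that
\begin{equation}\label{eq-H2}
 \|H^2\|=O(1/L).
\end{equation}
The identity $k(u)k(v)=k(u+v)(\tilde k(u)+\tilde k(v))$ gives, for $i\ne j$,
\[
 (H^2)_{ij}=H_{ij}\Big(\sum_{l\notin\{0,i,j\}}\tilde k(u_i-u_l)-\sum_{l\notin\{0,i,j\}}\tilde k(u_j-u_l)\Big).
\]
Replacing every $u_l$ by $lL$ changes each sum by $O(L^{-2})$. After this replacement, each sum differs by two terms of size $O(1/L)$ from $\sum_{l=1}^{M-1}\tilde k(lL)=0$. So $|(H^2)_{ij}|\le C|H_{ij}|/L$. The diagonal entries of $H^2$ are $O(L^{-2})$, and \eqref{eq-H2} follows.

\medskip\noindent\emph{3. The coefficients.}
Let $X=1+|\alpha|_\infty+|\beta|_\infty$. The even order conditions at $0$ form a linear system for $\gamma$ whose matrix tends to an invertible one. By \eqref{eq-tail} and \eqref{eq-leb}, its right-hand side is $O(X)$. Thus $\gamma=O(X)$.

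For distinct $i,j\ge1$ we have $u_i-u_j\in2\pi\ZZ$. At this point $K=0$, $K'=H_{ij}$ and $K''=O(d(u_i-u_j)^{-2})$. Moreover $K''(0)=-\frac13(1-n^{-2})$. With $\mathbf 1=(1,\dots,1)$, the conditions on $S$ read
\[
 \alpha+H\beta=\mathbf 1+O(X/L),\qquad H\alpha-\tfrac13\beta=O(X/L).
\]
The second equation and \eqref{eq-H2} give $H\beta=O(X/L)$. Hence $\alpha=\mathbf 1+O(X/L)$ and $\beta=3H\mathbf 1+O(X/L)$. It follows that $X\le C+CX/L$, so $X=O(1)$. Setting $B_i=(H\mathbf 1)_i$, we have for large $n$
\begin{equation}\label{eq-coef}
 \alpha_i=1+O(1/L),\qquad\beta_i=3B_i+O(1/L),\qquad|B_i|\le2/5 .
\end{equation}

\medskip\noindent\emph{4. Local limits.}
The cells $\{u_i+v\,;\,|v|\le L/2+\pi\}$, $0\le i<M$, cover the circle. On the $i$-th cell,
\[
 \sum_{j\ne i}|k(u_i+v-u_j)-k(u_i-u_j)|\le CL\sum_{j\ne i}d(u_i-u_j)^{-2}=O(1/L).
\]
By \eqref{eq-tail}, the terms of \eqref{eq-eta} with $j\ne i$ therefore add up to
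\begin{equation}\label{eq-field}
 \sum_{j\ge1,\ j\ne i}k(u_i-u_j)\big(\alpha_j\sin(u_i-u_j+v)+\beta_j\cos(u_i-u_j+v)\big)+O(1/L).
\end{equation}
This estimate, like the two below, is uniform in $i$ and $v$ and holds for the derivatives in $v$ up to order $2N+2$.

If $i\ge1$, the sum in \eqref{eq-field} is $(H\alpha)_i\sin v+(H\beta)_i\cos v=B_i\sin v+O(1/L)$. The terms of \eqref{eq-eta} centered at the origin are $O(1/L)$. With \eqref{eq-coef},
\begin{equation}\label{eq-lim1}
 \eta(u_i+v)=\chi_{B_i}(v)+o(1).
\end{equation}
If $i=0$, the sum in \eqref{eq-field} is
\[
 \varsigma\cos v\sum_j\alpha_jk(u_j)-\varsigma\sin v\sum_j\beta_jk(u_j).
\]
The first sum tends to $A$ by \eqref{eq-leb}, since $k(u_j)>0$. The second vanishes, since $k(u_{M-j})=k(u_j)$ and $\beta_{M-j}=-\beta_j$. The conditions at $0$ now force $\gamma_\ell\to\gamma_\ell(A)$, and on this cell
\begin{equation}\label{eq-lim0}
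 \eta(v)=\psi_A(v)+o(1).
\end{equation}

\medskip\noindent\emph{5. Flatness.}
Choose $r>0$ such that, on $[-r,r]$ and for all $|B|\le2/5$, the functions $\psi_A$, $\chi_B$, $-\psi_A^{(2N+2)}$ and $-\chi_B''$ are positive. Let $n$ be large. By \eqref{eq-lim1}, \eqref{eq-lim0}, the interpolation conditions and Taylor's formula, $0<\eta(u_i+v)<1$ for $0<|v|\le r$. The zero of $1-\eta$ at $u_i$ has order exactly $2N+2$ if $i=0$, and exactly $2$ otherwise. On the rest of the cells, $|\eta|<1$ by Lemmas~\ref{lem-psi} and~\ref{lem-chi}. Finally $\gamma_N<0$, because $\gamma_N(A)<0$. So $\eta$ is a flat certificate.
\end{proof}

\subsection{One Background Spike}

\begin{prop}\label{prop-one}
For every $N\ge2$, there is a low-pass filter with cutoff $N+2$ for which $S=\{\pi\}$ has a flat certificate.
\end{prop}

\begin{proof}
Let $f=N+2$, $G=s_0^Ns_\pi$ and $q=s_0G$. The function $1-q$ has the required bounds and contact orders. We look for a filter with Fourier coefficients $\omega_k^{-1/2}$, where $\omega_k=\omega_{-k}>0$ for $|k|\le f$. For $g\in\Tt_f$, let
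\[
 T(g)=\langle p[1-q],p[g]\rangle=\omega_0(1-\hat q_0)\hat g_0-\sum_{k\ne0}\omega_k\hat q_k\hat g_k .
\]
Given the other weights, choose $\omega_0>0$ so that $T(q)=0$. The functionals $g^{(k)}(0)$, $k\le2N+1$, together with $g(\pi)$ and $g'(\pi)$, are independent on $\Tt_f$ and have common kernel $\RR q$. So $T$ is a combination of them, and by symmetry no odd derivative occurs. Thus $T\in\Vv$ and $1-q=\Phi^*\Phi T$. Moreover $\tp(T)$ has the sign of
\[
 T(G)=\sum_{k\ne0}\omega_k\,\hat q_k\Big(\hat q_k\frac{\hat G_0}{\hat q_0}-\hat G_k\Big).
\]
It suffices to find $k\ge1$ with $\hat q_k\ne0$ and $\hat G_k/\hat q_k>\hat G_0/\hat q_0$, and then to take $\omega_{\pm k}$ large.

The $k$-th Fourier coefficient of $s_0^{d-1}s_\pi=s_0^{d-1}-s_0^d$ is
\[
 (-1)^k4^{-d}\binom{2d}{d+k}\frac{d-2k^2}{d(2d-1)} .
\]
Using this with $d=f-1$ and $d=f$, we see that $\hat G_k/\hat q_k-\hat G_0/\hat q_0$ is a positive multiple of
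\[
 (f^2-k^2)\frac{f-1-2k^2}{f-2k^2}-f(f-1)=k^2\,\frac{3f-1-2k^2}{2k^2-f}.
\]
Take $k=\lfloor\sqrt{f/2}\rfloor+1$, so that $2k^2>f$. If $f=4$, then $2k^2=8<3f-1$. If $f\ge5$, then $2k^2\le f+2\sqrt{2f}+2<3f-1$. The expression is positive in both cases.
\end{proof}

\section{Conclusion}

For an isolated positive cluster on the torus, the rate $t^{2N-1}$ of \cite{DDP} needs no non-degeneracy: translation invariance and nonvanishing low frequencies are enough. With further positive spikes, even distant ones and even for the ideal low-pass filter, the exponent can rise to $2N$, and then no choice of $\lambda$ lowers it. We have not determined the exponent when $\eta_\star^{(2N)}(0)=0$ but $\eta_\star$ is not a flat certificate. Nor do we know the least number of background spikes that causes the loss for the ideal filter.

\appendix
\section{Remaining Proofs for Section~\ref{sec-results}}

\subsection{Proof of Proposition~\ref{prop-ref}}\label{app-ref}

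Part (i) follows from \eqref{eq-delta} and Lemma~\ref{lem-loc}.

For (ii), positivity gives $\int G_t\,d|m|=\int G_t\,d(m-m_t)$, so $\Delta(m)\le C\|\Phi(m-m_t)\|$. Taking $F=1$ in \eqref{eq-test}, we get $\Ee_t(m)\le m(\TT)+m_t(\TT)\le C+C\Delta(m)$. This settles the case $\Delta(m)>ct^{2N-1}$. Otherwise \eqref{eq-test} with $F=\mathbf 1_{I_j}$ shows that each $I_j$ contains an atom of $m$. At most $N$ atoms remain for $I$, and Lemma~\ref{lem-loc} applies.\qed

\subsection{Proof of Theorem~\ref{thm-crit}}\label{app-crit}

\paragraph{Sufficiency.}
Choose small $r,\rho>0$ such that $\|p-p_\star\|\le\rho$ implies $\eta>0$ and $\eta^{(2N)}<0$ on $I=[-r,r]$. As in \cite{DDP}, Rolle's theorem then shows that $1-\eta$ has at most $N$ double zeros in $I$. If $p$ is the dual vector of $\Pp_\lambda$, every solution therefore has at most $N$ spikes in $I$.

For $c$ small enough, the following two statements hold whenever $t\le c$, $0<\lambda\le ct^{2N-1}$ and $\|w\|\le c\lambda$.
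\begin{itemize}
\item If $\|p-p_\star\|\le\rho$, every solution satisfies the desired conclusion and $\Ee_t(m)<e_0$. This follows from \eqref{eq-delta} and Lemma~\ref{lem-loc}.
\item If some solution satisfies $\Ee_t(m)<e_0$, then $\|p-p_\star\|\le\rho/2$. Otherwise, letting $c\to0$ and using \eqref{eq-contact}, we would contradict Lemma~\ref{lem-conv} with $v=0$.
\end{itemize}
So $\|p-p_\star\|$ never lies in $(\rho/2,\rho]$. Now fix $t$ and follow the parameters $(\theta\lambda,\theta w)$ for $0<\theta\le1$. For small $\theta$, Proposition~\ref{prop-ref}(i) gives $\Ee_t(m)<e_0$, hence $\|p-p_\star\|\le\rho/2$. By continuity of $p$, this remains true up to $\theta=1$.

\paragraph{Necessity.}
For any filter, $\eta_\star$ is not constant. Indeed $\langle p[1],p[G_0]\rangle>0$, so $p[1-\theta G_0]\in\Cc_0$ is shorter than $p[1]$ for small $\theta>0$.

Assume that the filter is low-pass, $\eta_\star>-1$ and $\eta_\star^{(2N)}(0)=0$, and that the cluster is nevertheless optimally resolved. Write $1-\eta_\star=s_0^{N+k}R$, with $k\ge1$ and $R\ge0$ a trigonometric polynomial such that $R(0)>0$. Let $F_t=R\prod_is_{tz_i}$. For small $t$ we have $s_0^kF_t\le2-c$, so $\bar p_t=p[1-s_0^kF_t]$ belongs to $\Cc_t$. It tends to $p_\star$.

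Take $\lambda=t^{4N}$ and $w=\lambda v$, where $v=\theta\varphi^{(2N)}(0)$ and $\theta\ge0$ is small and fixed. For $\bar p\in\Cc_0$ we have $\langle v,\bar p-p_\star\rangle=\theta\bar\eta^{(2N)}(0)\le0$ and $\langle p_\star,\bar p-p_\star\rangle\ge0$. So the projection of $v$ onto $\Cc_0$ is $p_\star$, and $p\to p_\star$ as $t\to0$ by Lemma~\ref{lem-conv}.

Now \eqref{eq-breg}, applied to $\bar p_t$, gives $\int s_0^kF_t\,d|m|=o(\lambda)$. The integral of $F_t$ against $|m|$ outside $[-r,r]$ is thus $o(\lambda)$. Inside $[-r,r]$ it is at most $Ct^{2N}|z'-z|_\infty^2\le C\lambda^2t^{2-2N}=o(\lambda)$. On the other hand, $\int F_t\,dm=\lambda\langle v-p,p[F_t]\rangle$ by \eqref{eq-p}. Letting $t\to0$, we get
\[
 \theta\,F_0^{(2N)}(0)=\langle p_\star,p[F_0]\rangle
\]
for all small $\theta\ge0$. This is impossible, since $F_0^{(2N)}(0)>0$.\qed

\subsection{Proof of Theorem~\ref{thm-single}}\label{app-single}

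Suppose that $S=\emptyset$ and $\eta_\star^{(2N)}(0)=0$. We show that averaging two translates of $p_\star$ leads to a shorter element of $\Cc_0$.

The function $q=1-\eta_\star$ takes its values in $[0,2]$. Hence $q=O(x^{2N+2})$ and $q^{(2N+2)}(0)\ge0$. With $G_0=s_0^N$, the functions $q/G_0$ and $q''/G_0$ extend continuously to $\TT$. The second is nonnegative at every zero of the first, including $0$. Also, $q''\le0$ wherever $q=2$.

Let $p_h=\frac12(p_\star(\cdot+h)+p_\star(\cdot-h))$ and $\epsilon=h^2/2$. This averaging multiplies the $k$-th Fourier coefficient by $\cos(kh)$. We saw in Appendix~\ref{app-crit} that $p_\star$ is not constant, so $\|p_h\|\le\|p_\star\|-c\epsilon$ for small $h$. By translation invariance,
\[
 1-\Phi^*p_h=q+\epsilon q''+e_h,\qquad\|e_h\|_{C^{2N}}=O(\epsilon^2).
\]
Choose $P_h\in\Tt_N$ of size $O(\epsilon^2)$ with $\Ll_0P_h=\Ll_0e_h$. Then $|e_h-P_h|\le C\epsilon^2G_0$. For a constant $\theta\in(0,1)$, set
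\[
 \bar p=(1-\theta\epsilon)\big(p_h+p[P_h]\big)+\theta\epsilon\,p[1-G_0].
\]
We have $\|\bar p\|\le\|p_\star\|-c\epsilon+C\theta\epsilon+O(\epsilon^2)$. Fix $\theta$ so small that $\|\bar p\|<\|p_\star\|$ for small $h$. Next,
\[
 1-\Phi^*\bar p=q+\epsilon q_1+O(\epsilon^2)\,G_0,\qquad q_1=q''+\theta(G_0-q).
\]
Where $q/G_0$ vanishes, $q_1/G_0\ge\theta$. Where $q=2$, $q_1\le-\theta$. By compactness, for small $\epsilon$,
\[
 c\epsilon\,G_0\le q+\epsilon q_1\le2-c\epsilon\qquad\text{on }\TT .
\]
So $1-\Phi^*\bar p$ takes its values in $[0,2]$, and it is $O(x^{2N})$ at $0$. Thus $\bar p\in\Cc_0$, which contradicts the minimality of $p_\star$.

Hence $\eta_\star^{(2N)}(0)<0$ and Theorem~\ref{thm-crit} applies. The bound on the mass outside $[-r,r]$ follows from \eqref{eq-delta}.\qed

\end{document}
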